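# Self-avoiding Walks Resist Partitioning: Nearly Tight Bounds on Handoffs between GPUs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spread interdiction under the Linear Threshold model can be approximated by sampling hitting self-avoiding walks (HSAWs). When a network is too large for one GPU, Nguyen, Cano, Dinh and Vu partition it and replicate some nodes, so that walks change GPU less often. We determine, up to polylogarithmic factors, how far these two techniques can be taken in the worst case.

Suppose that the network has $n$ nodes and that each GPU holds $s\le n/4$ of them. We construct networks of logarithmic in-degree on which **every partition** forces
$$\tilde\Omega\big(\sqrt n+n/s^{2/3}\big)$$
expected handoffs between GPUs per walk. The main construction uses Chinese-remainder counters to keep a diffusing walk self-avoiding. We prove a matching upper bound per trial of the sampler on every network. It holds for any Markov chain stopped at its first repeated state. If nodes may be replicated $O(\log n)$ times on average, the worst-case number of handoffs per trial drops to $\tilde\Theta(\sqrt n+n/s)$.

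## 1. Introduction

A rumor in a social network can be contained by removing a few accounts or links. Nguyen et al. [1] showed that, under the Linear Threshold (LT) model, the best ones to remove are those that block the most HSAWs. The bottleneck of their approach is generating these walks, which they do on GPUs.

For networks that exceed one GPU's memory, they partition the graph with METIS and extend each part by one or two hops [1, Section 4.3]. Their aim is to minimize communication between GPUs. They report that the distributed version is several times slower than a single GPU and that the extension helps. They give no bound on what a good placement can achieve.

The elementary bounds are far apart. A walk can have $n$ nodes, so it could conceivably need almost $n$ handoffs. A long path forces about $n/s$. An expander forces only about $\sqrt n$, because the walk soon meets itself. It is natural to guess that these are the only obstacles: a long self-avoiding walk seems to need a direction of progress, and cutting across that direction should be cheap.

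This guess is false for partitions and true with replication. Our contributions are as follows.

- **A lower bound.** For $s\le n/4$, some networks of logarithmic in-degree force $\tilde\Omega(\sqrt n+n/s^{2/3})$ handoffs under every partition. For $s=\sqrt n$ this is $n^{2/3}$, where paths and expanders give $n^{1/2}$.
- **A matching separator theorem.** Every network has a partition with $\tilde O(\sqrt n+n/s^{2/3})$ expected handoffs per trial. One can be found in randomized polynomial time.
- **The value of replication.** Every network has a placement with $O(n\log n)$ node copies and $\tilde O(\sqrt n+n/s)$ expected handoffs per trial. For $s\le n/4$, polynomially many GPUs cannot improve this by more than polylogarithmic factors.

All bounds concern samplers that follow a walk through the GPUs storing its nodes. We make no claim about arbitrary communication protocols.

**Organization.** Section 2 defines the model and states the theorems. Section 3 constructs the hard networks. Section 4 gives the matching partition, and Section 5 treats replication. Related work is in Section 6 and the conclusion in Section 7. The appendix contains the proofs.

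## 2. Models and Problem Definitions

### 2.1 Linear Threshold Model

An LT network is a directed graph on a set $V$ of $n$ nodes, with weights $w(u,v)\ge0$ satisfying $\sum_u w(u,v)\le1$ [2]. Node $v$ is an infection source with probability $p(v)$, which is zero for unsuspected nodes.

A **trial** starts at a uniformly random node. At node $v$ it stops and *succeeds* with probability $p(v)$. Otherwise it selects an in-neighbor $u$ with probability $w(u,v)$. It moves to $u$, unless nothing was selected or $u$ was already visited, in which case it fails. Successful trials are the HSAWs of [1].

Let $\gamma$ be the sequence of distinct nodes visited by a trial. It is the Markov chain with substochastic kernel
$$P(v,u)=(1-p(v))\,w(u,v),$$
cut just before its first repeat. Write $\varphi(u)=\Pr[u\in\gamma]$.

### 2.2 Placing a Network on GPUs

**Definition 1 (Placement).** A *placement of capacity $s$* is a family of node sets, one per GPU, each of size at most $s$, that covers $V$. It is a *partition* if the sets are disjoint.

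**Definition 2 (Handoffs).** Split $\gamma$ into as few consecutive segments as possible, each contained in one GPU. The number of *handoffs* $\mathrm{hand}(\gamma)$ is the number of segments minus one.

For a partition, this is the number of steps between different parts. Throughout, $n$ is sufficiently large, $1\le s\le n$, and
$$\Gamma=\sqrt n+n/s^{2/3}.$$

**Theorem 1.** For every $s\le n/4$, there is an $n$-node LT network of in-degree $O(\log n)$ in which a trial succeeds with probability $\Omega(1)$, and every partition of capacity $s$ satisfies
$$\mathbb E[\mathrm{hand}(\gamma)\,\mathbf 1_{\rm success}]=\Omega(\Gamma/\log^5 n).$$

The bound therefore holds both per trial and per HSAW.

**Theorem 2.** Every $n$-node LT network has a partition of capacity $s$, on at most $2n/s+1$ GPUs, with
$$\mathbb E[\mathrm{hand}(\gamma)]=O(\Gamma\log^4 n).$$
A randomized polynomial-time algorithm finds one with expectation $O(\Gamma\log^5n)$, with high probability.

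**Theorem 3.** Every $n$-node LT network has a placement of capacity $s$, with $O(n\log n)$ node copies on $O((n/s)\log n)$ GPUs, such that
$$\mathbb E[\mathrm{hand}(\gamma)]=O\big((\sqrt n+n/s)\log^3 n\big).$$
For $s\le n/4$, some network forces $\Omega((\sqrt n+n/s)/\log^2n)$ expected handoffs under every placement of capacity $s$ on $n^{O(1)}$ GPUs.

The upper bounds hold for any Markov chain and initial distribution, with the chain cut at its first repeat. They are per trial. The sampler's total cost per HSAW is obtained by dividing by the success probability.

## 3. Hard Networks

A walk that diffuses over $T$ levels takes about $T^2$ steps and crosses each level about $T$ times. Cutting between levels is therefore expensive. A step counter with period above $T^2$ keeps the walk self-avoiding, but a partition could then cut cheaply by counter value.

To prevent this, we erase the counter one prime residue at a time. At most two residues are erased between two visits to the same level, with high probability. Over a longer distance all of them are erased.

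### 3.1 The Counter Network

Let $T=\lceil s^{1/3}\rceil$ and $\eta=\lceil3\ln n\rceil/T$. Assume that $\eta\le1/2$ and $s\le n^{3/4}$.

Let $q_1<q_2<\cdots$ be the primes. Choose the least $k$ with $q_1\cdots q_{k-2}\ge T^2$, and put $N=q_1\cdots q_k$. Chebyshev's estimates give
$$k\le q_k=O(\log n),\qquad T^2\le N=O(T^2\log^3n).$$

Let $\Lambda=\lfloor n/N\rfloor-1$. The nodes are pairs $(x,y)$, with *level* $x\in\{0,\dots,\Lambda\}$ and *counter* $y\in\mathbb Z_N$. Add fewer than $N$ isolated nodes to make the total $n$. These nodes and the nodes of level $\Lambda$ have $p=1$. All others have $p=0$.

From a level below $\Lambda$, the walk moves as follows.

1. The level increases by one with probability $(1+\eta)/2$ and otherwise decreases by one. At level $0$ it always increases.
2. The counter increases by one.
3. The passage between levels $jT-1$ and $jT$ is called *gate $j$*. If the move crosses gate $j$, in either direction, a uniformly random multiple of $N/q_i$ is also added to the counter. Here $i\in\{1,\dots,k\}$ and $i\equiv j\pmod k$.

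A move from $v$ to $u$ is realized by an edge $(u,v)$ whose weight is the probability of that move. This defines an LT network of in-degree at most $q_k+1$.

### 3.2 Properties

**Lemma 1.** A trial in the counter network succeeds with probability at least $1-n^{-4}$.

**Lemma 2.** In the counter network, every partition of capacity $s$ has
$$\mathbb E[\mathrm{hand}(\gamma)\mathbf 1_{\rm success}]=\Omega\big(n/(s^{2/3}\log^5n)\big).$$

Two standard graphs supply the other terms.

**Lemma 3.** Let $s\le n/4$. There are two $n$-node networks, each of in-degree at most two and success probability $\Omega(1)$, with the following property. For every placement of capacity $s$ on $n^{O(1)}$ GPUs, $\mathbb E[\mathrm{hand}(\gamma)\mathbf 1_{\rm success}]$ is $\Omega(n/s)$ in the first and $\Omega(\sqrt n/\log^2n)$ in the second.

## 4. A Matching Partition

We remove parts one at a time. Let $U$ be the set of remaining nodes, and assume that $\varphi\ge1/n$ on $U$.

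### 4.1 Marked Walks and Candidate Sets

Let $Y_0,Y_1,\dots$ be the successive visits to $U$ of the *uncut* chain. Put $Y_i=\dagger$ once there are no more visits. This is a Markov chain, whose kernel we call $Q$.

The trial visits $Y_0,\dots,Y_{\tau-1}$, where $\tau=|\gamma\cap U|$. Call these positions *alive*. They are distinct nodes, and whether a position is alive is determined by the history up to it.

Let $F(u,v)$ be the probability that $u,v$ are consecutive alive positions. Let $F(u,\dagger)$ and $\beta(u)$ be the probabilities that $u$ is the last and the first alive position, respectively. Then
$$\varphi(u)=\sum_{v\in U\cup\{\dagger\}}F(u,v)=\beta(u)+\sum_{v\in U}F(v,u).$$
The *averaged kernel* $\bar Q(u,v)=F(u,v)/\varphi(u)$ satisfies $\bar Q\le Q$ on $U\times U$.

For $S\subseteq U$, let $\mathrm{out}(S)=\sum_{u\in S,\,v\notin S}F(u,v)$, where $v=\dagger$ is included. The expected number of steps of $\gamma$ between $S$ and $U\setminus S$ is at most $2\,\mathrm{out}(S)$.

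Fix $\theta\in(0,1]$, let $c=10^4$, and define
$$b(u)=\min\{\varphi(u),\theta\},\qquad B=b(U),\qquad C=c\ln n,$$
$$R=c\Big(\frac nB+\frac{Cn}s\Big),\qquad \omega(u)=\frac{R\,b(u)}B .$$
In Lemmas 4, 5, 7 and 8 and Corollary 1 we assume $R\le B$, so that $\omega\le\varphi$.

We add **marks** to either chain. While standing at $u$, with probability $\omega(u)/(\omega(u)+\varphi(u))$ the chain places a mark and stays. Otherwise it departs according to its kernel. For the $Q$-chain, the expected number of marks placed at $u$ while alive is $\omega(u)$.

Let $M(u,z)$ be the probability that the $\bar Q$-chain standing at $u$ places its next mark at $z$. The outcome $z=\dagger$ means that there is no next mark, and $M(\dagger,\dagger)=1$. Writing $e_u$ for the point mass at $u$,
$$(\omega(u)+\varphi(u))\,M(u,\cdot)=\omega(u)e_u+\sum_vF(u,v)M(v,\cdot).\tag{1}$$
Summing over $u$ gives
$$\sum_{u\in U}(\omega(u)+\beta(u))M(u,z)=\omega(z)\qquad(z\in U).\tag{2}$$

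Let $r(u)$ be the probability that the $\bar Q$-chain standing at $u$ departs and returns to $u$ before its next mark. Put $t_z=\omega(z)/C$.

The next lemma is the only place where the upper bounds exploit the stopping at a repeat, beyond $\varphi\le1$. It says that quick returns are rare and that the next mark is usually not widely spread.

**Lemma 4 (Birthday bound).** We have
$$\text{(a) }\sum_{u\in U}\omega(u)r(u)\le1,\qquad\qquad \text{(b) }\sum_{u,z\in U}\omega(u)\min\{M(u,z),t_z\}\le R/4.$$

For $z\in U$ and $t\in[t_z,1)$, define a *candidate set* and its *halo* by
$$S=\{u\in U:M(u,z)>t\},\qquad S^+=\{u\in U:M(u,z)>t/2\}.$$
The pair $(z,t)$ is *admissible* if $|S^+|\le s$. We abbreviate $\sum_{z\in U}\int_{[t_z,1)}dt$ by $\int$.

**Corollary 1.** We have $\int|S^+|\le2n$ and $\int_{\rm admissible}\omega(S)\ge R/2$.

### 4.2 The Boundary of a Candidate Set

For $a,z\in U$, put
$$\Delta_z(a)=\sum_v\bar Q(a,v)\,|M(a,z)-M(v,z)|,\qquad \Delta(a)=\sum_{z\in U:\,M(a,z)>t_z}\Delta_z(a).$$
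Integrating over the threshold $t$ gives
$$\int\mathrm{out}(S)\le\sum_a\varphi(a)\Delta(a).\tag{3}$$

For rarely visited nodes, an entropy bound is enough.

**Lemma 5.** We have $\sum_a\varphi(a)\Delta(a)^2\le2(R+1)\ln(n+1)$.

For frequently visited nodes, we make two independent walkers meet.

**Lemma 6 (Meeting lemma).** Consider a finite absorbing Markov chain with initial law $\alpha$. Let $G(a,a')$ be the expected number of visits to a transient state $a'$ from $a$, counting time zero, and let $\pi=\alpha G$. Let $f\ge0$ be harmonic, and put $\delta(a)=\mathbb E_a|f(X_1)-f(a)|$. Then
$$\sum_a\pi(a)^2\delta(a)\le16\,\alpha(f),$$
where the sum is over transient states with $G(a,a)-1\le\min\{1,\pi(a)/256\}$.

Together these give the following bound.

**Lemma 7.** We have
$$\int\mathrm{out}(S)=O\Big(\sqrt{BR\log n}+\sqrt n\log n+\mathbf 1_{\theta<1}\,\frac{R\log n}{\theta}\Big).$$

### 4.3 The Peeling Procedure

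The following procedure gives the existence statement in Theorem 2.

**Algorithm 1 (Peeling).** Make every node with $\varphi<1/n$ a singleton part, and let $U$ be the remaining nodes. While $U\neq\emptyset$:

1. Let $\theta$ be the smallest power of two in $[s^{-1/3},1]$ for which $B\ge s$. If there is none, let $\theta=1$.
2. If $R>B$, split $U$ into singletons and stop.
3. Otherwise choose a nonempty admissible $S$ minimizing $\mathrm{out}(S)/b(S)$. Make it a part and remove it from $U$.

## 5. Node Replication

In the counter network, a walk that reaches a boundary crosses it many times. Overlapping parts remove this cost. We store $S^+$ on a GPU but remove only $S$ from $U$.

An *activation* of $(S,S^+)$ begins when $\gamma$ visits $S$ and no activation of that pair is in progress. It ends just before the next visit to $U\setminus S^+$, or at the end of $\gamma$. Let $\mathrm{act}(S,S^+)$ be the expected number of activations.

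**Lemma 8.** For $\theta=1$, we have $\int\mathrm{act}(S,S^+)=O(R\log n)$.

Peeling with this estimate proves Theorem 3. Unlike the extensions in [1], these halos are defined by probabilities of reaching a mark and may be many hops deep. Theorem 3 is an existence result about handoffs. It does not charge for detecting that a walk has visited two copies of one node.

## 6. Related Work

The multi-GPU placement problem studied here comes from Nguyen et al. [1]. Nodine, Goodrich and Vitter [3] study the storage of graphs in overlapping blocks against worst-case paths. Andersen, Gleich and Mirrokni [4] use overlapping clusters to reduce how often an ordinary random walk changes machine. Papp, Böhnlein and Yzelman [5] show that graph partitioning with replication is NP-hard to approximate within any finite factor. We know of no earlier worst-case analysis of handoffs for walks stopped at their first repeat.

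The classical separator theorem of Lipton and Tarjan [6] restricts the graph. Theorem 2 allows any graph and uses self-avoidance instead. Kim, Montenegro, Peres and Tetali [7] prove a birthday paradox for Markov chains with uniform stationary distribution, in terms of mixing behavior. Lemma 4 is a birthday argument that needs no mixing assumption.

Several of our tools are borrowed. The candidate sets are variants of the PageRank sweep sets of Andersen, Chung and Lang [8]. Lemma 5 is the familiar entropy bound on the variation of harmonic functions; see [9]. Lemma 6 uses a discrete form of Tanaka's formula, and the idea of scheduling two walkers so that they collide appears in Coppersmith, Tetali and Winkler [10]. The polynomial-time part of Theorem 2 uses the algorithm of Even, Naor, Rao and Schieber [11].

## 7. Conclusion

For $s\le n/4$, the best partition has worst-case cost $\tilde\Theta(\sqrt n+n/s^{2/3})$ handoffs per trial. Logarithmic replication lowers this to $\tilde\Theta(\sqrt n+n/s)$. At $s=\sqrt n$, replication thus improves the worst case by a factor of $n^{1/6}$, up to logarithms. The exact logarithmic factors remain open, as does the cost with constant replication.

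## References

[1] H. Nguyen, A. Cano, T. Dinh, T. Vu. Blocking self-avoiding walks stops cyber-epidemics: a scalable GPU-based approach. arXiv:1702.05854, 2017.

[2] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD, 2003.

[3] M. Nodine, M. Goodrich, J. Vitter. Blocking for external graph searching. *Algorithmica*, 1996.

[4] R. Andersen, D. Gleich, V. Mirrokni. Overlapping clusters for distributed computation. WSDM, 2012.

[5] P. A. Papp, T. Böhnlein, A. N. Yzelman. Replication in graph partitioning and scheduling problems. arXiv:2605.00209, 2026.

[6] R. Lipton, R. Tarjan. A separator theorem for planar graphs. *SIAM J. Appl. Math.*, 1979.

[7] J. H. Kim, R. Montenegro, Y. Peres, P. Tetali. A birthday paradox for Markov chains with an optimal bound for collision in the Pollard rho algorithm for discrete logarithm. *Ann. Appl. Probab.*, 2010.

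[8] R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS, 2006.

[9] I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.

[10] D. Coppersmith, P. Tetali, P. Winkler. Collisions among random walks on a graph. *SIAM J. Discrete Math.*, 1993.

[11] G. Even, J. Naor, S. Rao, B. Schieber. Fast approximate graph partitioning algorithms. *SIAM J. Comput.*, 1999.

## Appendix A. Proofs of Lemmas and Theorems

### Proof of Lemma 1

The uncut walk reaches a node with $p=1$ almost surely. It therefore suffices to bound the probability of a repeat. A first repeat, if there is one, occurs by time $n$. We exclude two events.

*The level drops by $T$ between two times up to $n$.* Put $\rho=(1-\eta)/(1+\eta)$. Then $\rho^{\rm level}$ is a supermartingale. From a given time, the probability of ever dropping by $T$ is at most $\rho^T\le e^{-2\eta T}\le n^{-6}$.

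*Two times up to $n$, at least $T^2$ apart, have the same level.* Until absorption, the level increments dominate independent signs of mean $\eta$. By Hoeffding's inequality, each pair of times has probability at most $e^{-\eta^2T^2/2}\le e^{-4\ln^2n}$.

A union bound gives total probability at most $n^{-4}$.

Suppose that neither event occurs, and that the walk is at the same node $(x,y)$ at times $t<t'\le n$. Then $t'-t<T^2$. Between these times the level stays strictly between $x-T$ and $x+T$, so at most two distinct gates are crossed.

All random counter shifts in this interval are therefore multiples of $N'=N/(q_iq_j)$, for some $i\ne j$. Hence $N'$ divides $t'-t$. But $N'\ge q_1\cdots q_{k-2}\ge T^2$, a contradiction. ∎

### Proof of Lemma 2

Fix a partition. Let $\chi(x)$ be the fraction of possible moves from level $x$ to level $x+1$ that join different parts.

**Every long block is cut.** Take a block of $3kT$ consecutive levels. Generate an ascending path through it, starting with a uniform counter and making uniformly random upward moves. Its move from level $x$ joins different parts with probability $\chi(x)$.

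Let $A$ be its node at a uniform level in the first third of the block. Let $A'$ be its node at an independent uniform level in the last third. Between them the path crosses $k$ consecutive gates. By the Chinese remainder theorem, the sum of the shifts at these gates is uniform on $\mathbb Z_N$.

Given $A$, the node $A'$ is thus uniform over $kTN\ge2s$ nodes. So $A$ and $A'$ lie in different parts with probability at least $1/2$, and
$$\sum_{x\text{ in the block}}\chi(x)\ge\tfrac12.\tag{4}$$

**Levels are crossed often.** Let $\Lambda/2\le x\le\Lambda-T$. The walk starts at level at most $x$ with probability at least $1/3$. By gambler's ruin, the uncut walk returns from level $x+1$ to level $x$ before absorption with probability at least $\rho-\rho^T\ge1-3\eta$.

Given such a start, it therefore moves up from level $x$ at least $1/(6\eta)$ times with probability at least $1/2$. By Lemma 1, the trial attempts $\Omega(1/\eta)$ upward moves from level $x$ in expectation.

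Translating all counters preserves the law of the trial, so $\varphi(x,y)$ does not depend on $y$. Each attempted move uses fresh randomness. Hence the expected number of upward attempts from level $x$ that join different parts is $\Omega(\chi(x)/\eta)$.

**Summing.** Since $kTN=O(s\log^4n)=o(n)$, the range $[\Lambda/2,\Lambda-T]$ contains $\Omega(n/(kTN))$ disjoint blocks. By (4), the expected number of attempts joining different parts is
$$\Omega\Big(\frac n{kTN\eta}\Big)=\Omega\Big(\frac n{s^{2/3}\log^5n}\Big).$$
Failed trials contribute at most $n\cdot n^{-4}$ to this expectation. In a successful trial, every attempt is a step of $\gamma$. ∎

### Proof of Lemma 3

The first network is a directed path with unit weights. It has $p=1$ at the node where all walks end, and $p=0$ elsewhere. With probability at least $1/2$, the trial has at least $n/2$ nodes. It then needs at least $n/(2s)-1\ge n/(4s)$ handoffs.

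For the second network, let $d=\lfloor\log_2n\rfloor$ and $\ell=\lfloor2^{d/2}/4\rfloor$. Use the de Bruijn walk on $\{0,1\}^d$, which drops the first bit and appends a uniform bit. Put $p=1/\ell$ on these nodes, and pad with isolated nodes. The two self-loops may be deleted, since selecting one ends the trial anyway.

Condition on starting in $\{0,1\}^d$, which has probability at least $1/2$, and ignore stopping for the moment. The states at two different times agree with probability $2^{-d}$. So the first $2\ell$ states are distinct with probability at least $7/8$.

Suppose there are $g$ GPUs, and let $j=\lceil\log_2(8ng)\rceil$. The states at times $t,t+d,\dots,t+(j-1)d$ are independent and uniform. Each GPU holds at most half of $\{0,1\}^d$. By a union bound, with probability at least $7/8$ no GPU contains $jd$ consecutive states among the first $2\ell$.

Independently, with constant probability the first successful infection test occurs between the $\ell$-th and the $2\ell$-th state. When all three events hold, the trial succeeds and needs at least $\ell/(jd)-1=\Omega(\sqrt n/\log^2n)$ handoffs. ∎

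### Proof of Theorem 1

If $s>n^{3/4}$, then $\Gamma\le2\sqrt n$, and the second network of Lemma 3 suffices.

Otherwise $\Gamma\le2n/s^{2/3}$. If $\eta\le1/2$, apply Lemmas 1 and 2. If $\eta>1/2$, then $s^{1/3}=O(\log n)$, and the first network of Lemma 3 suffices. ∎

### Proof of Lemma 4

Run the marked $Q$-chain. Let $Z_1,Z_2,\dots$ be the locations of its marks, and let $J$ be the number placed while alive. For any function $h$ on $U$,
$$\mathbb E\sum_{j\le J}h(Z_j)=\sum_u\omega(u)h(u).\tag{5}$$
In particular $\mathbb EJ=R$. The event $j\le J$ is determined when mark $j$ is placed. *Run $j$* is the trajectory from mark $j$ to the next mark, or to $\dagger$.

**(a)** If $j\le J$ and run $j$ departs from $Z_j$ and returns to it, then $j=J$. These events are therefore disjoint for different $j$. Since $Q\ge\bar Q$ on $U\times U$, the conditional probability of such a return is at least $r(Z_j)$. Now apply (5).

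**(b)** Put $\varphi_0=B/(16n)$. By (2), the nodes $z$ with $b(z)<\varphi_0$ contribute at most their total $\omega$-weight, which is at most $R/16$. Define
$$h_u(z)=\min\{M(u,z),t_z\}\,\mathbf 1_{b(z)\ge\varphi_0},\qquad A=\sum_u\omega(u)\|h_u\|_1 .$$
It remains to prove $A\le3R/16$. We use the inner product $\langle h,h'\rangle=\sum_zh(z)h'(z)/\omega(z)$.

*Step 1: there is at most one collision.* Let $M^Q$ be the analogue of $M$ for the kernel $Q$, so that $M^Q\ge M$ on $U\times U$. For $j\le J$, let $\Pi_j$ be the set of nodes departed from during runs $1,\dots,j-1$. These departures are from distinct nodes, none equal to $Z_j$.

If $Z_{j+1}\in\Pi_j$, then $j=J$. Hence $\mathbb E\sum_{j\le J}M^Q(Z_j,\Pi_j)\le1$.

Let $\xi_i(u)$ be the sum of $h_u(z)/\varphi(z)$ over the departures in run $i$, where $z$ is the node departed from. Since $\varphi\ge\varphi_0$ on the support of $h_u$,
$$\mathbb E\sum_{i<j\le J}\xi_i(Z_j)\le1/\varphi_0\le16R/c.\tag{6}$$

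*Step 2: concentration, simultaneously for all $u$.* A run from $v$ has $M^Q(v,z)\varphi(z)/\omega(z)$ expected departures from $z$. Given the history at mark $i$, the mean of $\xi_i(u)$ is therefore
$$\mu_i(u)=\sum_z\frac{M^Q(Z_i,z)h_u(z)}{\omega(z)},\qquad\text{and}\qquad \langle h_{Z_i},h_u\rangle\le\mu_i(u)\le\frac1C.$$

Each summand of $\xi_i(u)$ is at most $1/C$, because $\omega\le\varphi$. After any departure, the expected remaining sum is also at most $1/C$. So the conditional second moment of $\xi_i(u)$ is at most $3\mu_i(u)/C$.

Put $\lambda=C/3$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ shows that $e^{-\lambda\xi_i(u)}$ has conditional mean at most $e^{-\lambda\mu_i(u)/2}$. Define
$$D=\sup_{u,j}\ \sum_{i<j}\big(\mu_i(u)/2-\xi_i(u)\big)\ \ge0 .$$
The maximal inequality for nonnegative supermartingales and a union bound over $u$ give $\Pr[D>x]\le ne^{-\lambda x}$.

For $x_0=3\ln n/\lambda$, this yields $\mathbb E(D-x_0)_+^2\le2/(n\lambda)^2$. Given the trajectory, $J$ is a sum of at most $n$ geometric variables of mean at most one, so $\mathbb EJ^2\le3n^2$. By Cauchy–Schwarz,
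$$\mathbb E[JD]\le x_0R+\sqrt6/\lambda\le12R/c.\tag{7}$$

*Step 3: counting pairs.* Let $H=\sum_{j\le J}h_{Z_j}$. Since $\langle h_u,h_u\rangle\le1/C$,
$$\sum_{i<j\le J}\xi_i(Z_j)\ge\frac12\sum_{i<j\le J}\langle h_{Z_i},h_{Z_j}\rangle-JD\ge\frac{\langle H,H\rangle}4-\frac J{4C}-JD.$$
By Cauchy–Schwarz, $\langle H,H\rangle\ge\|H\|_1^2/R$. By (5), $\mathbb E\|H\|_1=A$. Taking expectations and using (6) and (7) gives $A^2/(4R)\le29R/c$. Thus $A\le0.11R<3R/16$. ∎

### Proof of Corollary 1

A node $u$ lies in $S^+$ only if $t<2M(u,z)$. Such pairs $(z,t)$ have total measure at most $2$, so $\int|S^+|\le2n$. In particular, the inadmissible pairs have measure at most $2n/s$.

By (2), every candidate set has $\omega(S)\le\omega(z)/t\le C$. So the inadmissible pairs contribute at most $2Cn/s\le2R/c$ to $\int\omega(S)$. By (2) and Lemma 4(b),
$$\int\omega(S)=\sum_{u,z\in U}\omega(u)(M(u,z)-t_z)_+\ge R-1-R/4.$$
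Since $R\ge c$, subtracting leaves at least $R/2$. ∎

### Proof of Lemma 5

Let $\mathcal H(u)$ be the entropy of $M(u,\cdot)$, so that $\mathcal H(\dagger)=0$. Equation (1) expresses $M(u,\cdot)$ as a mixture. The entropy of a mixture exceeds the average entropy of its components by their average relative entropy to the mixture. Pinsker's inequality therefore gives
$$(\omega(u)+\varphi(u))\mathcal H(u)-\sum_vF(u,v)\mathcal H(v)\ge\frac12\sum_vF(u,v)\|M(u,\cdot)-M(v,\cdot)\|_1^2 .$$
By Jensen's inequality, the right side is at least $\varphi(u)\Delta(u)^2/2$. The left sides sum to
$$\sum_u(\omega(u)+\beta(u))\mathcal H(u)\le(R+1)\ln(n+1).\qquad∎$$

### Proof of Lemma 6

Discard transient states with $\pi=0$. Take two independent trajectories $X,X'$ with initial law $\alpha$, and reveal one step of one of them at a time.

When the walkers stand at transient states $a$ and $a'$, advance the one at $a$ if
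$$G(a,a')/\pi(a')>G(a',a)/\pi(a).$$
Advance the other if the reverse inequality holds, and advance $X$ in a tie. Once one walker is absorbed, advance the other.

Under this schedule, $|f(X)-f(X')|$ is a bounded submartingale. Its expected increment is $\delta(a)$ when both walkers are at $a$. Its final expectation is at most $2\alpha(f)$. Hence
$$\sum_a\Pr[\text{the walkers meet at }a]\,\delta(a)\le2\alpha(f).\tag{8}$$

Fix $a$ satisfying the condition of the lemma. Put $\varepsilon^2=(G(a,a)-1)/\pi(a)\le1/256$. For transient $a'\ne a$, let
$$m(a')=\min\{G(a,a')/\pi(a'),\ G(a',a)/\pi(a)\}.$$
Set $m=0$ at all other states.

For $t>0$, let $W=\{a':m(a')\ge t\}$. For $a'\in W$, let $e(a')$ be the probability of never returning to $W$ from $a'$. Decomposing by the last visit to $W$,
$$\Pr\nolimits_a[\text{hit }W]=\sum_{a'\in W}G(a,a')e(a')\ge t\sum_{a'\in W}\pi(a')e(a')=t\Pr\nolimits_\alpha[\text{hit }W].$$
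From any state of $W$, the expected number of visits to $a$ is at least $t\pi(a)$. It follows that
$$G(a,a)-1\ge t^2\pi(a)\Pr\nolimits_\alpha[\text{hit }W].$$
The maximum of $m$ along one trajectory therefore has expectation at most
$$\int_0^\infty\min\{1,\varepsilon^2/t^2\}\,dt=2\varepsilon\le1/8.$$

Let $v=\pi(a)/G(a,a)\ge\pi(a)/2$ be the probability that one trajectory visits $a$. Suppose both visit $a$ but they never meet there. When one of them first leaves $a$, the other is at a transient state $a'\ne a$ and visits $a$ later.

The conditional probability of that later visit is at most $G(a',a)$. By the scheduling rule, this equals $\pi(a)m(a')$. Bound $m(a')$ by its maximum along the other walker's trajectory, and use the independence of the two trajectories. The probability that both visit $a$ without meeting there is then at most
$$2\cdot v\cdot\pi(a)/8\le v^2/2.$$
So they meet at $a$ with probability at least $v^2/2\ge\pi(a)^2/8$. Substitute this into (8). ∎

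### Proof of Lemma 7

Call $a$ *quiet* if $r(a)\le\varphi(a)/(512C)$. We first show that
$$\sum_{a\text{ quiet}}\varphi(a)^2\Delta(a)\le32CR.\tag{9}$$

Consider the $\bar Q$-chain absorbed at its next mark or at $\dagger$. Its transient kernel is $K(u,v)=F(u,v)/(\omega(u)+\varphi(u))$. Let $G=(I-K)^{-1}$. Since $(\omega+\varphi)K=\varphi-\beta$, we have
$$(\omega+\beta)G=\omega+\varphi.$$

Fix $z$ for which $S_z=\{u:M(u,z)>t_z\}$ is nonempty. Let $f=M(\cdot,z)$, with value $1$ upon absorption by a mark at $z$ and value $0$ upon any other absorption. By (1), $f$ is harmonic.

Start the chain with the measure $\omega+\beta$. Write the measure of its first visit to $S_z$ as $\kappa\alpha$, where $\alpha$ is a probability distribution. Optional stopping and (2) give $\kappa\,\alpha(f)\le\omega(z)$. Since $\alpha(f)>t_z$, we get $\kappa\le C$. For $a\in S_z$, the strong Markov property gives
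$$\pi(a):=(\alpha G)(a)=(\omega(a)+\varphi(a))/\kappa\ge\varphi(a)/\kappa.$$

If $a\in S_z$ is quiet, then
$$G(a,a)-1=\frac{r(a)}{1-r(a)}\le\frac{\varphi(a)}{256C}\le\min\{1,\pi(a)/256\}.$$
Also $\delta(a)\ge\Delta_z(a)/2$, because the chain departs with probability at least $1/2$. Lemma 6 yields
$$\sum_{a\in S_z\text{ quiet}}\varphi(a)^2\Delta_z(a)\le32\kappa^2\alpha(f)\le32C\omega(z).$$
Summing over $z$ proves (9).

Now split the right side of (3) into three groups.

- *Nodes with $\varphi\le\theta$.* Their total $\varphi$-weight is at most $B$. By Cauchy–Schwarz and Lemma 5, they contribute $O(\sqrt{BR\log n})$.
- *Quiet nodes with $\varphi>\theta$.* By (9), they contribute at most $32CR/\theta$. There are none if $\theta=1$.
- *All other nodes.* These have $\omega(a)=R\theta/B\ge R/n$ and $\varphi(a)<512C\,r(a)$. By Lemma 4(a), their total $\varphi$-weight is at most $512Cn/R$. By Cauchy–Schwarz and Lemma 5, they contribute $O(\sqrt n\log n)$. ∎

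### Proof of Theorem 2

Run Algorithm 1. Charge each step of $\gamma$ between two parts to the part created first. A part $S$ is charged at most $2\,\mathrm{out}(S)$ in expectation. The initial singletons are charged at most $2$ in total.

**The choice of $\theta$.** If $\theta$ is the smallest permitted power of two, then $B\le2ns^{-1/3}$. Otherwise the value of $B$ at $\theta/2$ is below $s$, so $B<2s$. Thus
$$B\le2\max\{s,\,ns^{-1/3}\}.$$
Moreover, if $\theta<1$, then $B\ge s$. In that case $R=O((n/s)\log n)$ and $R/\theta=O(ns^{-2/3}\log n)$.

**The final singletons.** Suppose $R>B$. Their total charge is at most $2\varphi(U)\le2B/\theta$. If $\theta<1$, this is at most $2R/\theta=O(\Gamma\log n)$. If $\theta=1$, then $B<c(n/B+Cn/s)$, which gives
$$B=O(\sqrt n+(n/s)\log n).\tag{10}$$

**The other parts.** Suppose $R\le B$. The bounds above and Lemma 7 give $\int\mathrm{out}(S)=O(\Gamma\log^2n)$. By Corollary 1, the chosen set satisfies
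$$\mathrm{out}(S)=O(\Gamma\log^2n)\cdot b(S)/b(U).$$

Fix a value of $\theta$. As $U$ shrinks, $b(U)$ decreases, and it lies in $[1/n,n]$ while $U$ is nonempty. Except at the last step,
$$b(S)/b(U)\le\ln\big(b(U)/b(U\setminus S)\big).$$
So these ratios sum to $O(\log n)$ over the steps that use this $\theta$. There are $O(\log n)$ values of $\theta$, and the total charge is $O(\Gamma\log^4n)$.

Finally, merge parts whenever their combined size is at most $s$. This adds no handoffs and leaves at most $2n/s+1$ parts.

**Finding a partition.** The case $s=1$ is trivial. Otherwise, use polynomially many trials to estimate, within $n^{-2}$, the probability that $\gamma$ steps between each pair of nodes. With high probability, the resulting edge weights give the cost of every partition within an additive $1$.

We use the following result of [11]. Given an edge-weighted undirected graph and an integer $s'$, one can find in polynomial time a partition with parts of size at most $2s'$, whose cut weight is $O(\log n)$ times the optimum for parts of size at most $s'$. Apply it with $s'=\lfloor s/2\rfloor$, and merge parts as above. ∎

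### Proof of Lemma 8

Fix $z$ and let $f=M(\cdot,z)$. Split the alive portion of the marked $Q$-chain into runs, which start at its first position and at each alive mark.

Along a run, record the value of $f$ at the current node. If the run ends with a mark, its final value is $1$ when the mark is at $z$, and $0$ otherwise. If it ends by reaching the first position $Y_\tau$ that is not alive, its final value is $f(Y_\tau)$.

We have $Q\ge\bar Q$ on $U\times U$, $f\ge0$ and $f(\dagger)=0$. So by (1), the recorded sequence is a bounded nonnegative submartingale. It remains one if we prefix the value $0$.

An activation begins at a node with $f>t$. Between two such beginnings there is a node with $f\le t/2$. The number of activations is therefore at most the total number of upcrossings of $[t/2,t]$ in all runs.

The final values have expected sum at most $\omega(z)+d(z)$, where $d(z)=\mathbb E\,M(Y_\tau,z)$ and $\sum_zd(z)\le1$. Doob's upcrossing inequality, applied to each run, gives
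$$\mathrm{act}(S,S^+)\le2(\omega(z)+d(z))/t.$$
Finally $t_z=R\varphi(z)/(BC)\ge n^{-2}$. Integrate over $t$ and sum over $z$. ∎

### Proof of Theorem 3

The lower bound follows from Lemma 3.

For the upper bound, peel with $\theta=1$ throughout. Treat the initial and final singletons as in Algorithm 1, with $S^+=S$. By (10), they have $O(\sqrt n+(n/s)\log n)$ expected activations in total.

At any other step $R\le B$. This forces $B\ge\sqrt n$, so $R=O(\sqrt n+(n/s)\log n)$. Corollary 1 and Lemma 8 give
$$\int\Big(\frac{|S^+|}n+\frac{\mathrm{act}(S,S^+)}{R\log n}\Big)=O(1),\qquad\int_{\rm admissible}\frac{\varphi(S)}{\varphi(U)}\ge\frac12 .$$
Hence some admissible pair with $S\neq\emptyset$ satisfies both
$$|S^+|=O(n)\,\frac{\varphi(S)}{\varphi(U)},\qquad\mathrm{act}(S,S^+)=O(R\log n)\,\frac{\varphi(S)}{\varphi(U)}.$$
Store $S^+$ on a GPU and remove $S$ from $U$.

As before, the ratios $\varphi(S)/\varphi(U)$ sum to $O(\log n)$. So there are $O(n\log n)$ node copies and $O((\sqrt n+n/s)\log^3n)$ expected activations.

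Number the pairs $(S_i,S_i^+)$ in order of creation, and let $U_i$ be the remaining set when pair $i$ was created. Assign each time of $\gamma$ to the earliest pair that is active at that time.

If the current node lies in $S_i$, then pair $i$ is active, so the assigned pair $j$ exists and $j\le i$. The node lies in $U_i\subseteq U_j$ and pair $j$ is active, so the node lies in $S_j^+$. The assignment is therefore valid. It changes only when an activation begins or ends, so the number of handoffs is at most twice the number of activations.

Merging GPUs whose combined load is at most $s$ leaves $O((n/s)\log n)$ of them. ∎
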